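# A Few Random Nodes: Pruning Potts Models on Trees up to the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Leave-one-out training of a graphical model needs one marginal for each observed node. Chaudhari, Avadhanula and Sarawagi compute each marginal on a small mini-graph, chosen from the network and a bound $\alpha$ on its Potts edge weights. We ask how few nodes any such method can use when the node potentials are arbitrary.

Let $\tau=(\alpha-1)/(\alpha+1)$, fix a sufficiently small root-mean-square error, and consider trees with $n$ nodes and at most $d$ children per node. Deterministic pruning needs $\Omega(n)$ nodes in the worst case once $d\tau>1$. We prove that randomized pruning goes further: an expected $n^{1-\Omega(1)}$ nodes suffice **if and only if $d\tau^2<1$**. The threshold is the same for every number of labels. Our mini-graph is drawn before any potential is seen, while our lower bounds allow adaptive algorithms. Between the two thresholds we determine the exponent of $n$ to within $O(1/\log d)$. On general graphs of maximum degree $d+1$ the gain disappears, and $d\tau>1$ forces every algorithm to use $\Omega(n)$ nodes in the worst case.

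**Keywords:** graphical models; pruning; query complexity; Kesten–Stigum threshold

## 1. INTRODUCTION

Many tasks on a large network need the marginal of only one node. For example, the node conditional likelihood of Chaudhari, Avadhanula and Sarawagi [5] contains a term $\log\Pr(c_i\mid\mathbf c_{-i})$ for each observed label $c_i$. They avoid repeated inference on the whole network by pruning it around node $i$. Pruning precedes training, so it must work without knowledge of the potentials. On trees they bound the error by summing worst-case influences over the pruned frontier.

This approach depends on correlation decay. When nodes have many children, the distant nodes jointly influence the root by a constant, however distant they are. One might conclude that such a tree cannot be pruned. Our problem is to decide whether that conclusion is right:

*Given a graph, a bound $\alpha$ on the edge weights and a tolerance $\epsilon$, at how many nodes must an algorithm look to estimate one marginal, whatever the potentials are?*

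We show that the conclusion is right for deterministic pruning and wrong for randomized pruning. Table 1 summarizes the results.

| | Trees, deterministic | Trees, randomized | General graphs, either kind |
|---|---|---|---|
| $\tau<1/d$ | $O(1)$ | $O(1)$ | $O(1)$ |
| $1/d<\tau<1/\sqrt d$ | $\Theta(n)$ | $O(n^\theta)$ with $\theta<1$, and $\Omega(n^{\theta_*})$ | $\Theta(n)$ |
| $\tau=1/\sqrt d$ | $\Theta(n)$ | $\Omega(n/\log n)$ | $\Theta(n)$ |
| $\tau>1/\sqrt d$ | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n)$ |

**Table 1:** Worst-case number of nodes needed for a small constant error, on inputs with at most $n$ nodes. Trees have at most $d$ children per node, graphs have degree at most $d+1$, and $\theta_*=2\log_d(d\tau)$. The first row is standard correlation decay.

First, we give a random pruning that saves a power of $n$ whenever $d\tau^2<1$. Independent mean-zero errors shrink on their way to the root in this range. The difficulty is that message passing is nonlinear, so noise creates bias, and bias can grow by a factor $d\tau>1$ per level. We remove the bias exactly, with corrections rare enough that a long branch is still almost certain to be cut.

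Second, we prove lower bounds against all algorithms. They show that the threshold $d\tau^2=1$ is exact and that the result does not extend to general graphs. A second pruning method shows that the exponent $\theta_*$ is correct up to an additive term that vanishes as $d\to\infty$ or as $d\tau\downarrow1$.

For $\alpha=e^{0.5}$, which [5] reports as typical, $\tau\approx0.245$. Deterministic pruning of trees then works for $d\le4$. Randomized pruning saves a power of $n$ for $d\le16$, and no method does so for $d\ge17$.

Section 2 defines the problem and Section 3 reviews earlier work. Section 4 gives the upper bounds, Section 5 the lower bounds, and Section 6 the questions left open.

## 2. PROBLEM SETUP AND NOTATIONS

Let $G=(V,E)$ have $n$ nodes, each taking one of $m\ge2$ labels, with
$$\Pr(\mathbf x)\propto\prod_{u\in V}\psi_u(x_u)\prod_{(u,v)\in E}\alpha_{uv}^{\mathbf 1[x_u=x_v]},\qquad 1\le\alpha_{uv}\le\alpha .$$
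Each $\psi_u$ is an arbitrary nonzero, nonnegative vector. An observed node has an indicator potential. We want $\Pr(x_1=1)$. Fix $\alpha>1$ and an integer $d\ge2$, and put
$$\tau=\frac{\alpha-1}{\alpha+1},\qquad \lambda=d\tau,\qquad \rho=d\tau^2 .$$

A *pruning rule* knows $G,m,\alpha$ and $\epsilon\in(0,1]$. It may *open* a node, which reveals the node's potential and the weights of its edges. It then outputs an estimate, which may be any function of what it has seen and of its random choices.

The rule has *error* $\epsilon$ if its root-mean-square error is at most $\epsilon$ for all potentials. Its *size* is the expected number of opened nodes, maximized over potentials. It is *oblivious* if it chooses the opened set before seeing any potential. The pruning of [5] is deterministic and oblivious.

A *$d$-tree* is a tree rooted at node 1 with at most $d$ children per node. Splitting at depth $\log_dn$ shows that, for $1/d<q<1$,
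$$\sum_{v}q^{\operatorname{depth}(v)}\le\sum_{t\le\log_dn}(dq)^t+nq^{\log_dn}=O\big(n^{\log_d(dq)}\big).\tag{1}$$

For $z\in\mathbb R^m$ let $\pi_v(z)$ be the probability vector proportional to $\psi_v(\ell)e^{z(\ell)}$. If the edge from $v$ to its parent has weight $\alpha_v$, define
$$\Phi_v(z)=\log\big(1+(\alpha_v-1)\pi_v(z)\big)$$
coordinatewise. Message passing on a tree is the recursion
$$z_v=\sum_{c\text{ child of }v}y_c,\qquad y_v=\Phi_v(z_v),\tag{2}$$
and the marginal of the root is $\pi_1(z_1)$. We set $\Phi_1=\tau\pi_1$, so that $y_1$ is $\tau$ times this marginal.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$, and $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$. Let $\operatorname{osc}(u)=\max_\ell u(\ell)-\min_\ell u(\ell)$, so $\operatorname{osc}(u)\le\sqrt2\|u\|$. Finally, let
$$f(x)=\operatorname{artanh}(\tau\tanh x),\qquad f'(x)=\frac{\tau}{1+(1-\tau^2)\sinh^2x}\in\big[\tau e^{-x^2},\,\tau\big].\tag{3}$$

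We use two known inequalities. The contraction bound of Ihler, Fisher and Willsky [12] states, in our notation, that for $v\ne1$,
$$\tfrac14\operatorname{osc}\big(\Phi_v(z)-\Phi_v(z')\big)\le f\big(\tfrac14\operatorname{osc}(z-z')\big).\tag{4}$$
In particular $\Phi_v$ contracts osc by the factor $\tau$. The Efron–Stein inequality implies that if $F$ is $\Lambda$-Lipschitz in each of its independent arguments $Y_i$, then $\operatorname{Var}F\le\Lambda^2\sum_i\operatorname{Var}Y_i$. It extends to vector-valued $F$ by summing over coordinates.

The next lemma makes our constants independent of $m$.

**Lemma 2.1** *Let $\rho<1$. Then $\|\Phi_v\|\le7\tau<5$, $\|D\Phi_v[u]\|\le7\tau\operatorname{osc}(u)$ and $\|D^2\Phi_v\|\le100\tau$ everywhere. A product of $t$ Jacobians $D\Phi_v$ along a downward path, evaluated at arbitrary points, has norm at most $10\tau^t$.*

*Proof.* Since $\tau^2<1/2$, we have $\beta:=\alpha-1=2\tau/(1-\tau)\le7\tau$. Let a bar denote the mean under $\pi=\pi_v(z)$, and take products of vectors coordinatewise. Then
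$$D\pi[u]=\pi\,(u-\bar u),\qquad D^2\pi[u,w]=\pi\,\big((u-\bar u)(w-\bar w)-\operatorname{Cov}_\pi(u,w)\big).$$
Their $\ell_1$ norms are at most $\operatorname{osc}(u)$ and $2\operatorname{osc}(u)\operatorname{osc}(w)$. Hence $\Phi_v$, $D\Phi_v[u]$ and $D^2\Phi_v[u,w]$ have $\ell_1$ norms at most $\beta$, $\beta\operatorname{osc}(u)$ and $(2\beta+\beta^2)\operatorname{osc}(u)\operatorname{osc}(w)$. This gives the first three bounds.

In a product of $t\ge1$ Jacobians, the lowest $t-1$ each contract osc by $\tau$, by (4). The norm is therefore at most $7\tau\cdot\tau^{t-1}\sqrt2\le10\tau^t$. ∎

## 3. EXISTING/RELATED APPROACHES

### 3.1 Deterministic truncation

Chechetka and Guestrin [6] concentrate belief propagation near a query node. Chaudhari et al. [5] prune by frontier sums on trees and use shortest paths as a heuristic on other graphs. Chen, Peng and Liu [7] bound the error of local inference through Dobrushin's comparison theorem. The recursions of Weitz [21] and of Gamarnik and Katz [10] transfer correlation decay from trees to general graphs. The error bounds in this line of work become small only when the total influence of distant nodes does.

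### 3.2 Local sampling

Anand and Jerrum [3] sample a single label exactly by a local recursion. Anand et al. [2] and Chen et al. [8] estimate a marginal by placing a sampled boundary on a truncated tree. The latter paper exploits the decay of variance along the tree recursion, as we do. Liu, Wang, Yin and Zhou [14] sample an Ising spin in constant expected time for arbitrary fields when $\lambda<1$. At $\lambda=1$ they prove that sampling within total variation $1/n$ needs $\Omega(\sqrt n)$ probes on some graphs.

For the Ising model with arbitrary fields, these guarantees stop at the uniqueness threshold $\lambda=1$. We know of no earlier sublinear bound for worst-case potentials on trees beyond it, even with two labels.

### 3.3 The Kesten–Stigum threshold

The condition $d\tau^2=1$ comes from Kesten and Stigum [13]. It is the reconstruction threshold of the Ising model on trees [9], and it governs the relaxation time of Glauber dynamics there [4]. For Potts models with five or more labels, the corresponding Kesten–Stigum bound is not the reconstruction threshold [19]. Our question concerns worst-case inputs, and its answer is the two-label threshold for every $m$.

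## 4. OUR APPROACH

Throughout this section $G$ is a $d$-tree and $\rho<1$. Section 4.1 saves a power of $n$ in this whole range. Section 4.2 gives a nearly optimal exponent when $d$ is large or $\lambda$ is close to 1.

### 4.1 Pruning up to the threshold

Fix an integer $L$, and let $\Gamma(v)$ be the set of descendants of $v$ at distance $L$. Composing (2) gives $y_v=F_v\big((y_c)_{c\in\Gamma(v)}\big)$. The map $F_v$ is defined for arbitrary vectors. It is known once we open the *block* of $v$, meaning $v$ and its descendants at distance less than $L$.

**Lemma 4.1** *There are $L$ and $\sigma_0\in(0,1]$, depending only on $d$ and $\alpha$, with the following property. If the $Y_c$, $c\in\Gamma(v)$, are independent, $\mathbb EY_c=y_c$, and $\|Y_c-y_c\|_{L^2}\le\sigma\le\sigma_0$, then $\|F_v(Y)-y_v\|_{L^2}\le\sigma/300$.*

*Proof.* By Lemma 2.1, $F_v$ is $10\tau^L$-Lipschitz in each of its at most $d^L$ arguments. Hence $\operatorname{Var}F_v(Y)\le100\rho^L\sigma^2$.

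The same lemma and the chain rule bound the second derivative of $F_v$ by some $H=H(d,L)$. The linear term of the Taylor expansion at $(y_c)$ has mean zero, so $\|\mathbb EF_v(Y)-y_v\|\le Hd^L\sigma^2$.

Choose $L$ with $10\rho^{L/2}\le1/600$, and then $\sigma_0$ with $Hd^L\sigma_0\le1/600$. ∎

The output in Lemma 4.1 is more accurate than the inputs, but it is biased, so the lemma cannot be iterated directly. We spend part of the gain on removing the bias and part on cutting subtrees.

Call a node a *hub* if its depth is a multiple of $L$. Put $\sigma_j=2^{-j}\sigma_0$ and $\eta=\sigma_0^2/100$. Each hub $v$ independently draws an integer $K_v\ge0$ with $\Pr(K_v\ge i)=2^{-i}$, and a bit $B_v$ with $\Pr(B_v=0)=\eta$. From the leaves upward, define for every $j\ge0$
$$\begin{aligned}
X_{v,j}&=F_v\big((Y_{c,(j-4)^+})_{c\in\Gamma(v)}\big),\\
U_{v,j}&=X_{v,j}+\sum_{i=1}^{K_v}2^i\,(X_{v,j+i}-X_{v,j+i-1}),\\
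Y_{v,j}&=U_{v,j}\quad(j\ge1),\qquad Y_{v,0}=\frac{B_v}{1-\eta}\,U_{v,0}.
\end{aligned}\tag{5}$$
Here $x^+=\max(x,0)$. All accuracy levels $j$ use the same coins. Because of this, the nodes opened for one level will also serve all lower levels.

**Lemma 4.2** *For every hub $v$ and every $j\ge0$, $\mathbb EY_{v,j}=y_v$ and $\|Y_{v,j}-y_v\|_{L^2}\le\sigma_j$.*

*Proof.* We use induction from the leaves. The estimates at different $c\in\Gamma(v)$ use disjoint sets of coins, so they are independent. Lemma 4.1, which is trivial if $\Gamma(v)$ is empty, gives
$$\|X_{v,j}-y_v\|_{L^2}\le e_j:=16\sigma_j/300 .$$

The variable $K_v$ is independent of all the $X_{v,j}$. So the term $2^i\mathbf 1[K_v\ge i](X_{v,j+i}-X_{v,j+i-1})$ has mean $\mathbb EX_{v,j+i}-\mathbb EX_{v,j+i-1}$. Its $L^2$ norm is at most
$$2^{i/2}(e_{j+i}+e_{j+i-1})=3\cdot2^{-i/2}e_j .$$
These norms are summable and the means telescope. Therefore $\mathbb EU_{v,j}=y_v$ and $\|U_{v,j}-y_v\|_{L^2}\le9e_j\le\sigma_j/2$. This settles $j\ge1$.

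The estimate $Y_{v,0}$ is also unbiased. Since $\|y_v\|\le5$,
$$\operatorname{Var}Y_{v,0}=\frac{\operatorname{Var}U_{v,0}+\eta\|y_v\|^2}{1-\eta}\le\frac{\sigma_0^2/4+\sigma_0^2/4}{1-\eta}\le\sigma_0^2.\qquad∎$$

Algorithm 1 opens the nodes needed to evaluate (5). The number $J_v$ is the highest accuracy level required at $v$.

**Algorithm 1** Random pruning of a tree.

```
Draw K_v and B_v for all hubs v.
Mark node 1 as reached, with J_1 = least j ≥ 1 such that σ_j ≤ τε.
for each reached hub v, from the root downward do
    if J_v = 0 and B_v = 0 then
        discard the subtree of v
    else
        open the block of v
        mark each c in Γ(v) as reached, with J_c = max(J_v + K_v − 4, 0)
return Y_{1,J_1} / τ, computed by (5).
```

**Lemma 4.3** *A hub at depth $sL$ is reached with probability at most $\big(1+(3/2)^{J_1}\big)(1-\eta/2)^s$.*

*Proof.* Along the path to the hub, $J$ is a Markov chain. In state 0 it is killed with probability $\eta$. If it is not killed, it moves from $j$ to $(j+K-4)^+$.

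Put $M=1/\eta-1\ge1$. Define $W(\text{killed})=0$, $W(0)=M$, and $W(j)=M+(3/2)^j$ for $j\ge1$. Since $\mathbb E(3/2)^K=2$,
$$\mathbb E\,W\big((j+K-4)^+\big)\le M+2(3/2)^{j-4}\le M+\tfrac12(3/2)^j .$$
For $j\ge1$ the right side is at most $\frac{M+1/2}{M+1}W(j)=(1-\eta/2)W(j)$. For $j=0$ the expected next value is at most $(1-\eta)(M+\frac12)=(1-\eta/2)W(0)$.

Thus $\mathbb EW$ shrinks by the factor $1-\eta/2$ at each step. Every surviving state has $W\ge M$, so Markov's inequality gives the claim. ∎

**Theorem 4.1** *If $d\tau^2<1$, there are $C$ and $\theta<1$, depending only on $d$ and $\alpha$, such that on every $d$-tree and for every $m$, Algorithm 1 is an oblivious rule with error $\epsilon$ and size at most $Cn^\theta/\epsilon$. Its output is an unbiased estimate of the whole marginal of node 1, and the error bound holds in Euclidean norm.*

*Proof.* The opened set depends only on the tree and the coins. For each reached hub $v$, the values $Y_{v,j}$ with $j\le J_v$ can be computed from the opened nodes. Indeed, if $v$ is discarded, the only such value is $Y_{v,0}=0$. Otherwise (5) uses only $F_v$ and values $Y_{c,j'}$ with $j'\le J_c$, and we conclude by induction.

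Lemma 4.2 gives unbiasedness and the error bound. Since $2^{J_1}=O(1/\epsilon)$, Lemma 4.3 shows that a node at depth $t$ is opened with probability $O(q^t/\epsilon)$, where $q=(1-\eta/2)^{1/L}\in(1/d,1)$. Now apply (1). ∎

At the root, the proof uses only the bounds on the derivatives of $\Phi_1$, because $J_1\ge1$. These bounds also hold for $\Phi_1(z)=\tau\log\pi_1(z)(c)$ when $\psi_1(c)>0$. So the same mini-graph gives an unbiased estimate, with error $\epsilon$, of a term $\log\Pr(c_i\mid\mathbf c_{-i})$ of the objective of [5]. This holds at each fixed parameter vector that respects the bound $\alpha$.

### 4.2 A nearly optimal exponent

The exponent in Theorem 4.1 may be very close to 1. We now approach the lower bound $2\log_d\lambda$ of Section 5 by linearizing (2) and sampling the remainders. In this subsection $C$ denotes absolute constants, and $O(\cdot)$ hides constants that depend on $d$ and $\alpha$.

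**Lemma 4.4** *Let $\mathcal B\subseteq\mathbb R^m$ be closed and convex, let $0<\delta\le1$, and let $R$ be a known smooth map with $\|R\|,\|DR\|\le\delta^2$ and $\|D^2R\|\le1$ on $\mathcal B$. Suppose we can draw independent unbiased samples of an unknown $z\in\mathcal B$, each of variance at most 1. Then $R(z)$ has an unbiased estimate $\hat R$ with $\|\hat R\|_{L^2}\le C\delta$. The number of samples is drawn in advance from a fixed law with mean 12.*

*Proof.* For each $i\ge0$ form four independent averages of $4^i$ samples. Call the first $Z_i$. Among the other three, take a member of the closest pair and project it onto $\mathcal B$. Call the result $A_i$.

If two of the three lie within $s$ of $z$, then $\|A_i-z\|\le3s$. Hence $\Pr(\|A_i-z\|>3s)\le3(4^{-i}/s^2)^2$, which gives $\mathbb E\|A_i-z\|^3\le C8^{-i}$.

Define the tangent maps $T_i(x)=R(A_i)+DR(A_i)(x-A_i)$, put $T_{-1}=0$, and let $\Delta_i=T_i(Z_i)-T_{i-1}(Z_i)$. The tangent maps are affine and independent of $Z_i$, so
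$$\sum_{i\le k}\mathbb E\Delta_i=\mathbb ET_k(z)\longrightarrow R(z).$$

On $\mathcal B$ we have $\|DR(x)-DR(x')\|\le\min(2\delta^2,\|x-x'\|)\le2\delta\|x-x'\|^{1/2}$. Therefore, for $j\ge0$,
$$\|T_j(Z_i)-R(z)-DR(z)(Z_i-z)\|\le2\delta\|A_j-z\|^{1/2}\big(\|A_j-z\|+\|Z_i-z\|\big).$$
Taking $j=i$ and $j=i-1$ gives $\|\Delta_i\|_{L^2}\le C\delta\,8^{-i/2}$ for $i\ge1$. The same bound holds for $i=0$, since $\|\Delta_0\|\le\delta^2(1+\|Z_0-A_0\|)$.

Draw $K$ independently with $\Pr(K\ge i)=6^{-i}$, and return $\hat R=\sum_{i=0}^K6^i\Delta_i$. This estimate is unbiased, and its $L^2$ norm is at most $C\delta\sum_i(6/8)^{i/2}$. It uses $\sum_i4(4/6)^i=12$ samples on average. ∎

Assume now that $\lambda>1$, and put $\delta=\min\{1,(\lambda-1)^{1/4}\}$.

**Lemma 4.5** *There is $r=r(d,\alpha)$ such that opening a node $c\ne1$ and the $r$ levels below it determines a closed convex set $\mathcal B_c\ni z_c$ and a decomposition*
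$$\Phi_c(z)=a_c+\Lambda_cz+R_c(z).$$
*Here $\|a_c\|=O(1)$, and $\Lambda_c$ is zero or a Jacobian of $\Phi_c$. On $\mathcal B_c$ we have $\|R_c\|,\|DR_c\|\le C\tau\delta^2$ and $\|D^2R_c\|\le C\tau$.*

*Proof.* If $\lambda>2$, then $\delta=1$. Take $a_c=0$, $\Lambda_c=0$ and $\mathcal B_c=\mathbb R^m$, and use Lemma 2.1.

Let $\lambda\le2$, and let $z_c^{(r)}$ be the value of $z_c$ when the tree is truncated $r$ levels below $c$. By (3) and $\tau^2<1/2$, for $x\ge0$,
$$d\,f(x)\le\varphi(x):=\sqrt2\,\lambda\arctan(x/\sqrt2).$$
By (4), $\frac14\operatorname{osc}(z_c-z_c^{(r)})$ is at most the $r$th iterate of $\varphi$ started at $d\log\alpha$. The function $\varphi$ is increasing, concave and bounded, so these iterates converge to its positive fixed point $x_*$.

The number $u=x_*/\sqrt2$ satisfies $u\le\pi$ and $\arctan(u)/u=1/\lambda$. On $(0,\pi]$ we have $\arctan(u)/u\le1-u^2/C$. Hence $x_*\le C\sqrt{\lambda-1}=C\delta^2$.

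By Lemma 2.1, one more level converts a bound on osc into a bound on the Euclidean norm, at the cost of a factor $7\lambda\le14$. So $\|z_c-z_c^{(r)}\|\le C\delta^2$ for a suitable $r$. Let $\mathcal B_c$ be the ball of this radius around $z_c^{(r)}$, and let $a_c+\Lambda_cz$ be the tangent map of $\Phi_c$ at its center. The stated bounds follow from Lemma 2.1 and Taylor's theorem. ∎

**Theorem 4.2** *There is an absolute constant $C_0$ with the following property. If $d\tau^2<1<d\tau$, then every $d$-tree has, for every $m$, an oblivious rule with error $\epsilon$ and size $O(n^\theta/\epsilon^2)$, where*
$$\theta=2\log_d\lambda+\log_d\Big(1+C_0\min\{1,(\lambda-1)^{1/4}\}\Big).$$

*Proof.* Substituting Lemma 4.5 into (2) repeatedly gives
$$z_v=\sum_{c}P_{v,c}\big(a_c+R_c(z_c)\big).$$
The sum runs over the proper descendants of $v$, and $P_{v,c}$ is the product of the $\Lambda_u$ strictly between $v$ and $c$. If $c$ is at distance $t$ from $v$, then $\|P_{v,c}\|\le10\tau^{t-1}$.

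*The estimate.* From the leaves upward, we define a procedure that returns an unbiased sample $Z_v$ of $z_v$ with variance at most 1. Put $\mu=(1+\delta)\rho$, $p_t=C_1\delta\mu^t$ and $p_t'=C_2\mu^t$, with $C_1$ and $C_2$ chosen below.

For each descendant $c$ at distance $t\ge1$, draw independent Poisson variables $N_c$ and $N_c'$ with means $p_t$ and $p_t'$. Return
$$Z_v=\sum_cP_{v,c}\Big(\frac{N_c'}{p_t'}\,a_c+\frac1{p_t}\sum_{i=1}^{N_c}\hat R_c^{(i)}\Big).$$
Each $\hat R_c^{(i)}$ is an independent estimate of $R_c(z_c)$. We obtain it by applying Lemma 4.4 to $R_c/(C\tau)$, with fresh recursive calls at $c$, and rescaling. Its $L^2$ norm is at most $C\tau\delta$.

The sample $Z_v$ is unbiased. The variance formula for compound Poisson sums gives
$$\operatorname{Var}Z_v\le\sum_{t\ge1}100\,d^t\tau^{2t-2}\Big(\frac{O(1)}{p_t'}+\frac{C\tau^2\delta^2}{p_t}\Big)\le\Big(\frac{O(1)}{C_2}+\frac{C\delta}{C_1}\Big)\sum_{t\ge1}(1+\delta)^{-t}.$$
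The last sum equals $1/\delta$. So the variance is at most 1 for an absolute constant $C_1$ and some $C_2=C_2(d,\alpha)$.

*The size.* Consider one call at the root, and let $w_t$ be the expected number of resulting calls at a given node of depth $t$. Then $w_0=1$ and $w_t=12\sum_{s<t}w_sp_{t-s}$. By induction,
$$w_t\le q^t,\qquad\text{where } q=\mu(1+12C_1\delta).$$

Say that $c$ is *selected* if $N_c+N_c'>0$ in some call. For $c$ at depth $t$ this has probability at most $\sum_{s<t}w_s(p_{t-s}+p'_{t-s})=O(q^t)$, because $\mu<q$.

For each selected node we open its path to the root and the $r$ levels below each node of that path. This determines every quantity used above, and it does not depend on the potentials. It opens $O(t+1)=O((1+\delta)^t)$ nodes for a selected node at depth $t$.

Choose $C_0$ so that $q(1+\delta)\le q':=\rho(1+C_0\delta)$. Then $\log_d(dq')=\theta>0$. If $q'\ge1$, then $\theta\ge1$ and we may open the whole tree. Otherwise (1) bounds the expected number of opened nodes by $O(n^\theta)$.

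Finally, open the root, average $\lceil2/\epsilon^2\rceil$ samples $Z_1$, and apply the $\sqrt2$-Lipschitz map $\pi_1$. ∎

#### 4.2.1 Related work on debiasing

Randomly truncated telescoping sums are due to McLeish [15] and to Rhee and Glynn [17]. The choice of $A_i$ in Lemma 4.4 follows the median device of Nemirovski and Yudin [16]. Syed and Wang [20] debias nested expectations of fixed depth. Here the depth is unbounded, and the question is whether the cost grows more slowly than the tree. Lemma 4.3, which relies on sharing coins across accuracy levels, is the step that answers it. The gap between deterministic and randomized rules resembles the one for AND–OR trees [18].

## 5. LIMITS OF PRUNING

We treat chains, trees and arbitrary graphs in turn. All our examples have $\alpha_{uv}=\alpha$ and
$$\psi_u=(e^{h_u},e^{-h_u},0,\dots,0),$$
so they exist for every $m\ge2$. We call $h_u$ the *field* at $u$, and write $Q=2\Pr(x_1=1)-1$.

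Each lower bound uses finitely many models on a given graph. By continuity, the zeros can be replaced with small positive numbers at the price of halving the tolerance. Rules in this section may be adaptive, and constants depend only on $d$ and $\alpha$.

### 5.1 Single chain

Take a chain $1,\dots,t+1$ with zero fields on the first $t$ nodes, and let node $t+1$ be observed with label 1. Then $\Pr(x_1=1)=(1+\tau^t)/2$, and pruning the last node changes this to $1/2$. So the rate $\tau$ in (4) is exact for every $m$.

Lemma 5.2 and Theorem 5.2 of [5] state the rate
$$\kappa(m,\alpha)=\frac{(\alpha-1)(m+\alpha-1)}{\alpha(m+\alpha-1)+3m+\alpha-5}.$$
This equals $\tau$ for $m=2$ and is smaller for $m\ge3$. The example shows that, for arbitrary node potentials, $\kappa$ has to be replaced by $\tau$.

### 5.2 Tree

Take the complete $d$-ary tree of depth $k$, so that $d^k\le n\le2d^k$, with zero fields at the inner nodes. For $g_v=h_v+(z_v(1)-z_v(2))/2$, recursion (2) becomes
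$$g_v=h_v+\sum_{c\text{ child of }v}f(g_c),\qquad Q=\tanh g_1 .$$
By (3), $g_v$ is $\tau^t$-Lipschitz in each leaf field when $v$ has height $t$. Let $\mathcal P(u)$ be the path from a leaf $u$ to the root, including both ends. Then (3) and $\tanh'x\ge e^{-x^2}$ give
$$\frac{\partial Q}{\partial h_u}\ge\tau^k\exp\Big(-\sum_{v\in\mathcal P(u)}g_v^2\Big).\tag{6}$$

**Theorem 5.1** *If $d\tau>1$, every deterministic rule with error $\epsilon$ on this tree opens, on some input, all but an $O(\epsilon)$ fraction of the leaves.*

*Proof.* Run the rule with all fields zero, and suppose that it leaves $\xi d^k$ leaves unopened. Raise their fields together from 0 to $\lambda^{-k}$. Throughout this change, $|g_v|\le\lambda^{t-k}$ at height $t$. So the sum in (6) is at most $S=1/(1-\lambda^{-2})$, and at the end $Q\ge\xi e^{-S}$.

Negating these fields negates $Q$. The rule gives the same answer on both models, and their values of $\Pr(x_1=1)$ differ by at least $\xi e^{-S}$. Hence $\xi\le2e^S\epsilon$. ∎

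For randomized rules we hide a small bias in random fields. On any graph, fix a set of nodes and a number $\gamma>0$. Give each node $u$ of the set the field $\gamma s_u$, where the $s_u$ are independent signs with mean $b$. Give the other nodes zero field. Write $\mathbb E_b$ for the resulting expectation.

**Lemma 5.1** *If $\mathbb E_bQ\ge c>0$, every rule with error at most $c/8$ has size at least $c^2/(8b^2)$.*

*Proof.* By symmetry, $\mathbb E_0Q=0$. The rule yields an estimate $\hat Q\in[-1,1]$ with error at most $c/4$, so $\mathbb E_b\hat Q-\mathbb E_0\hat Q\ge c/2$. The laws of its transcript under the two biases therefore have total variation distance at least $c/4$. By Pinsker's inequality, their relative entropy is at least $c^2/8$.

Each newly opened node reveals at most one fresh sign, which contributes at most $b^2$ to the relative entropy. By the chain rule, the total is at most $b^2$ times the size of the rule. ∎

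**Theorem 5.2** *If $d\tau>1$, there is $\epsilon_0>0$ such that every rule with error $\epsilon_0$ on the complete $d$-ary tree has size*
$$\Omega\big(n^{2\log_d\lambda}\big)\ \text{ if } d\tau^2<1,\qquad\Omega(n/\log n)\ \text{ if } d\tau^2=1,\qquad\Omega(n)\ \text{ if } d\tau^2>1 .$$

*Proof.* Put random fields on the leaves, with
$$S_k=\sum_{t=0}^k\rho^t,\qquad\gamma=S_k^{-1/2},\qquad b=S_k^{1/2}\lambda^{-k}.$$
Then $\gamma\le1$. Also $b\le1$ for large $k$, because $\lambda^2>\max(1,\rho)$.

Fix $b'\in[0,b]$ and a node $v$ at height $t$. Signs with means $b'$ and $0$ can be coupled so that each pair differs with probability $b'/2$. Since $\mathbb E_0g_v=0$, the Lipschitz bound gives
$$|\mathbb E_{b'}g_v|\le\gamma b'\lambda^t\le\lambda^{t-k}.$$
Efron–Stein gives $\operatorname{Var}g_v\le\gamma^2\rho^t$. Resetting one leaf field $h_u$ to any $x\in[-\gamma,\gamma]$ moves $g_v$ by at most $2\tau^t$. After such a reset,
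$$\mathbb E_{b'}\sum_{v\in\mathcal P(u)}g_v^2\le3\sum_{t=0}^k\big(\lambda^{2(t-k)}+\gamma^2\rho^t+4\tau^{2t}\big)\le S',$$
where $S'$ does not depend on $k$.

We now differentiate in the bias, and apply (6) and Jensen's inequality:
$$\frac{\partial}{\partial b'}\mathbb E_{b'}Q=\sum_{u\text{ leaf}}\frac12\int_{-\gamma}^{\gamma}\mathbb E_{b'}\Big[\frac{\partial Q}{\partial h_u}\Big|_{h_u=x}\Big]\,\mathrm dx\ge\gamma\lambda^ke^{-S'}.$$
Integrating over $[0,b]$ gives $\mathbb E_bQ\ge e^{-S'}$. By Lemma 5.1, the size is $\Omega(b^{-2})=\Omega(\lambda^{2k}/S_k)$. Since $\lambda^2=d\rho$, this is the stated bound in each of the three cases. ∎

Theorems 4.1 and 5.2 together give the main result.

**Corollary 5.1** *Fix $d$, $\alpha$, $m\ge2$ and a sufficiently small $\epsilon>0$. There is a $\theta<1$ such that all $d$-trees have rules with error $\epsilon$ and size $O(n^\theta)$ if and only if $d\tau^2<1$.*

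### 5.3 Arbitrary graph

Let $G$ have maximum degree $d+1$. For $\lambda<1$, a ball of radius $O(1+\log(1/\epsilon))$ suffices by the standard argument of [10, 21], which we recall.

Let $z_v(\ell)$ be the log partition function with $x_v=\ell$ and with $\psi_v$ omitted. Split $v$ into one copy per neighbor, and switch the copies from $\ell'$ to $\ell$ one at a time. This writes $z_v(\ell)-z_v(\ell')$ as a sum over the neighbors $u$ of terms $\Phi_u(z_u)(\ell)-\Phi_u(z_u)(\ell')$. Each term is computed on $G-v$, with the other copies absorbed into node potentials. Every step after the first has at most $d$ terms. By (4), two models that agree within distance $r$ of node 1 therefore have marginals differing by $O(\lambda^r)$.

Above this threshold, randomization does not help.

**Theorem 5.3** *If $d\tau>1$, there are $\epsilon_0>0$ and $(d+1)$-regular graphs, one for every large even $n$ and with girth tending to infinity, on which every rule with error $\epsilon_0$ has size $\Omega(n)$.*

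*Proof.* Take $(d+1)$-regular expanders with girth tending to infinity. They exist for all large even $n$, because a random regular graph is an expander with high probability and exceeds any fixed girth with probability bounded away from zero. Alon, Benjamini and Stacey [1] show that on such graphs, bond percolation with parameter greater than $1/d$ has a component of linear size with probability tending to 1.

Write the two labels as spins $\sigma_u=\pm1$, and let $\langle\cdot\rangle$ denote expectation at zero field. Then $\langle\sigma_u\sigma_v\rangle$ is the probability that $u$ and $v$ are connected in the random-cluster model with edge parameter $p=1-1/\alpha$ and cluster weight 2. That model stochastically dominates percolation with parameter $p/(2-p)=\tau$ [11, Chapters 1 and 3]. Hence $\sum_{u,v}\langle\sigma_u\sigma_v\rangle\ge cn^2$ for some $c>0$. Choose node 1 so that $\sum_u\langle\sigma_1\sigma_u\rangle\ge cn$.

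Put random fields on all nodes, with $b=n^{-1/2}$ and $\gamma=an^{-1/2}$ for a constant $a\in(0,1]$. Let $X=\sum_uh_u\sigma_u$. Spin-flip symmetry gives $Q=\langle\sigma_1\sinh X\rangle/\langle\cosh X\rangle$, so
$$|Q-\langle\sigma_1X\rangle|\le\langle|\sinh X-X|\rangle+\langle|X|\rangle\,\langle\cosh X-1\rangle\le\big\langle|X|^3e^{|X|}\big\rangle .$$
The last step uses the positive correlation of two increasing functions of $|X|$.

For fixed $\sigma$, the variable $X/a=n^{-1/2}\sum_us_u\sigma_u$ has mean at most 1 in absolute value. It has Gaussian tails by Hoeffding's inequality. Thus $\mathbb E_b\langle|X|^3e^{|X|}\rangle\le Ca^3$ for an absolute constant $C$. On the other hand,
$$\mathbb E_b\langle\sigma_1X\rangle=\gamma b\sum_u\langle\sigma_1\sigma_u\rangle\ge ca .$$
For a small enough constant $a$ we get $\mathbb E_bQ\ge ca/2$. Lemma 5.1 then gives size $\Omega(b^{-2})=\Omega(n)$. ∎

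## 6. CONCLUSION AND FUTURE WORK

For Potts models with arbitrary node potentials, deterministic pruning of trees stops at $d\tau=1$, and randomized pruning saves a power of $n$ exactly when $d\tau^2<1$. The saving does not require seeing the potentials first. On general graphs, even those of large girth, every method stops at $d\tau=1$.

The exact exponent for trees between the two thresholds remains open. Theorems 4.2 and 5.2 leave a gap of $O(1/\log d)$, and we do not know whether $2\log_d(d\tau)$ is attained. We also do not know whether $o(n)$ nodes suffice at $d\tau^2=1$. Finally, our bounds count opened nodes, our constants are large, and we have run no experiments. Whether random pruning pays off at practical network sizes remains to be tested.
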